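# Fractional Inertia for Lipschitz-Type Equilibrium Problems with a Contractive Better Reply: Strong Convergence and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods for equilibrium problems are usually analyzed under pseudomonotonicity, as in the weak convergence theorem stated by Kumam and Muangchoo (Axioms, 2020). We replace this hypothesis by the existence of an *unknown* contraction $\varphi$ of the feasible set, with constant $k<1$, such that $f(x,\varphi(x))\le0$ for all feasible $x$. Solvable pseudomonotone problems satisfy this condition with $k=0$. We introduce a self-adaptive extragradient method whose inertial term is a fractional sum of earlier directions. For Lipschitz-type bifunctions that are norm upper semicontinuous in the first argument, and convex and continuous in the second, it converges strongly to a solution in any real Hilbert space. For $L$-Lipschitz variational inequalities, given $k$, $L$ and $\tau$, it reaches residual $\tau\le LR$ with $O((LR/\tau)^{\pi/\arccos k})$ evaluations, where $R$ bounds the displacement of the starting point under $\varphi$. In high dimension this bound is optimal up to a factor depending only on $k$, even among randomized algorithms.

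**Keywords:** equilibrium problem; non-monotone bifunction; Lipschitz-type condition; fractional inertia; strong convergence; oracle complexity

## 1. Introduction

Equilibrium problems provide one language for minimization, variational inequalities and non-cooperative games [1]. Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The problem is:

$$\text{Find } p\in C \text{ such that } f(p,y)\ge0 \text{ for all } y\in C. \tag{1}$$

Its solution set is denoted by $EP(f,C)$. The extragradient method of Tran et al. [2] moves from $u$ to $w$ by

$$v=\arg\min_{y\in C}\{\lambda f(u,y)+\tfrac12\|u-y\|^2\},\qquad w=\arg\min_{y\in C}\{\lambda f(v,y)+\tfrac12\|u-y\|^2\}.$$

Lyashko and Semenov [3] gave a variant that needs one new function $f(x,\cdot)$ per iteration. Kumam and Muangchoo [4] added inertia and a variable step size. Their Theorem 1 asserts weak convergence when (1) is solvable and $f$ is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first argument, and convex and subdifferentiable in the second. Their step sizes can be summable, and the assertion can then fail (Example 1), so we use a different rule.

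Two relaxations of pseudomonotonicity are well developed. The first asks only for a *Minty solution*, that is, a point $p\in C$ with $f(x,p)\le0$ for all $x\in C$. It allows strongly convergent projection methods [5,6] and complexity $O(\tau^{-2})$ for variational inequalities [7]. The second, for an $L$-Lipschitz operator $F$, is the *weak Minty condition* $\langle F(x),x-p\rangle\ge-\rho\|F(x)\|^2$ of [8]. Alacaoglu et al. [9] treated the range $\rho L<1$, and Pethick et al. [10] removed a logarithmic factor from their bound.

In this paper, problem (1) is studied under the following assumptions.

- **(A1)** There is a map $\varphi:C\to C$, Lipschitz with constant $k\in[0,1)$, such that $f(x,\varphi(x))\le0$ for all $x\in C$.
- **(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$ (see [11]),
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **(A3)** $f(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$.
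- **(A4)** $f(x,\cdot)$ is convex and continuous for each $x\in C$.

We call $\varphi$ a *contractive better reply*. It may be nonlinear, and **the algorithm has no access to it**. Minty solutions are exactly the constant better replies. The unconstrained weak Minty condition with $\rho L<1$ is the case $\varphi=p-\rho F$. Assumption (A1) also covers games with a contractive best reply, and problems that violate the weak Minty condition for every $\rho$ (Section 5). For $k=1$ it would be vacuous, since the identity is always a better reply.

We prove three results.

1. Under (A1)–(A4), our method converges strongly to a solution (Theorem 1). It does not need $c_1,c_2$, and a variant does not need $k$. Compared with [4], pseudomonotonicity and weak semicontinuity are removed, and weak convergence becomes strong.
2. Given $k$, the method has dimension-free polynomial complexity with exponent $\pi/\arccos k$ (Theorem 1 and Corollary 4).
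3. This exponent is exact for every $k\in[0,1)$, with no logarithmic gap, already for unconstrained variational inequalities (Theorem 2).

To our knowledge these results are new for every $k>0$. For $k=0$, strong convergence and the upper exponent $2$ are known [5–7]. On the weak Minty subclass, the methods of [9,10] have a better exponent than our general bound. Our method uses two functions $f(x,\cdot)$ per step and stores earlier directions. The bounds count evaluations and subproblems, and do not count arithmetic or memory.

Several ideas come from elsewhere. Monotonicity relative to a second, *known* operator is used in [12], and deviation maps are central to $\Phi$-regret and expected variational inequalities [13,14]. Our weights are damped versions of those of discrete fractional calculus [15], and their order is suggested by Matignon's stability sector for linear fractional systems [16]. Lemma 6 uses a multiplier of Zames–Falb type [17]. The lower bound follows the method of chains and random rotations [18,19].

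Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 treats variational inequalities and proves optimality. Section 5 gives examples.

## 2. Preliminaries

Throughout, $P_C$ is the metric projection onto $C$, and

$$\delta=1-k,\qquad \alpha=\frac2\pi\arccos k\in(0,1],\qquad \gamma=\frac2\alpha=\frac{\pi}{\arccos k}.$$

We extend $\varphi$ to $\mathbb H$ by $\varphi(u)=\varphi(P_Cu)$. The extension is still $k$-Lipschitz.

Integrals are taken over the unit circle $|z|=1$ with normalized arc length, and complex powers are principal. For an absolutely summable sequence $(y_n)_{n\in\mathbb Z}$ in $\mathbb H$, put $\hat y(z)=\sum_n y_nz^n$, with values in the complexification of $\mathbb H$. Parseval's identity reads $\sum_n\langle y_n,y'_n\rangle=\operatorname{Re}\int\langle\hat y,\hat y'\rangle$.

**Lemma 1** ([20])**.** *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, and let $u\in\mathbb H$. Then $g+\frac12\|u-\cdot\|^2$ has a unique minimizer $v$ on $C$, and $g(y)-g(v)\ge\langle u-v,y-v\rangle$ for all $y\in C$.*

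**Lemma 2** ([21])**.** *For $0<\nu<1/2$ and integers $n\ge0$,*

$$\frac{\int z^n|1-z|^{-2\nu}}{\int|1-z|^{-2\nu}}=\frac{\Gamma(1-\nu)\Gamma(n+\nu)}{\Gamma(\nu)\Gamma(n+1-\nu)}.$$

*In particular, this ratio lies between two positive multiples of $(1+n)^{2\nu-1}$, with constants depending only on $\nu$.*

**Lemma 3** ([22], Theorem 381)**.** *For $0<\alpha<1$ there is a constant $B_\alpha$ such that every finite real sequence $a$ satisfies*

$$\sum_{i\ne j}\frac{|a_i||a_j|}{|i-j|^\alpha}\le B_\alpha\|a\|_{2/(2-\alpha)}^2 .$$

## 3. Main Results

Call $d\in\mathbb H$ a *cut at $x$* if

$$\langle d,\varphi(x)-x\rangle\ge\|d\|^2. \tag{2}$$

A cut at $x$ has length at most $\|\varphi(x)-x\|$, and it remains a cut after multiplication by any $t\in[0,1]$.

We will show that an extragradient step yields a cut, and that fractional inertia combines many short cuts into one long cut. The method requests longer and longer cuts at the starting point. Eventually a request cannot be met, and the attempt to meet it produces a solution.

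---

**Algorithm 1** Self-adaptive extragradient method with fractional inertia.

Choose $x_0\in\mathbb H$, $\lambda_0>0$ and $\varepsilon>0$. Put $r_i=\delta\varepsilon/(2\cdot i!)$ for $i\ge1$. Set $\lambda=\lambda_0$; this variable is shared by all calls. For $s=1,2,\dots$, call $\mathrm{Pass}(x_0,2^sr_1,1)$.

**Procedure** $\mathrm{Pass}(x,r,i)$, with base $x$, target $r$ and level $i$. Put

$$N=\Big\lceil\Big(\frac{12r^2}{\delta r_i^2}\Big)^{1/\alpha}\Big\rceil,$$

$$\varrho=1-\frac1N,\qquad h_0=1,\qquad h_j=\varrho^j\,\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!}\quad(j\ge1). \tag{3}$$

Perform Steps 1–4 for $n=0,\dots,N-1$.

**Step 1:** Form the inertial point

$$u_n=x+\frac14\sum_{j=0}^{n-1}h_{n-j}d_j, \tag{4}$$

and put $\tilde u_n=P_Cu_n$.

**Step 2:** Compute

$$v_n=\arg\min_{y\in C}\{\lambda f(\tilde u_n,y)+\tfrac12\|u_n-y\|^2\},\qquad w_n=\arg\min_{y\in C}\{\lambda f(v_n,y)+\tfrac12\|u_n-y\|^2\}.$$

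**Step 3:** Test the inequality

$$\lambda\big[f(\tilde u_n,w_n)-f(\tilde u_n,v_n)-f(v_n,w_n)\big]\le\frac\delta4\big(\|\tilde u_n-v_n\|^2+\|v_n-w_n\|^2\big). \tag{5}$$

If it fails, halve $\lambda$ and return to Step 2.

**Step 4:** Let $d=\frac\delta2(w_n-u_n)$. If $\|d\|\ge r_i$, set $d_n=\min\{1,r/\|d\|\}\,d$. Otherwise set $d_n=\mathrm{Pass}(u_n,r_i,i+1)$.

After the loop, put $S=\sum_{n<N}d_n$ and return $rS/\|S\|$. If $S=0$, return $rd_0/\|d_0\|$.

---

A *step* means one completed execution of Steps 1–3, at any level. It produces a triple $(u,v,w)$, with *residual* $D=\|u-w\|$. Within each call, $r_i\le\|d_n\|\le r$.

**Remark 1.** The weights satisfy $\sum_{j\ge0}h_jz^j=(1-\varrho z)^{-\alpha}$, so (4) is a damped fractional sum of order $\alpha$. Write $(1-\varrho z)^\alpha=1-\sum_{j\ge1}\pi_jz^j$ and $\theta_j=1-\pi_1-\dots-\pi_j>0$. With $u_n^+=u_n+d_n/4$ and $u_{-1}^+=x$, formula (4) becomes

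$$u_n=u_{n-1}^+-\sum_{j=1}^n\theta_j\,(u^+_{n-j}-u^+_{n-j-1}).$$

This is a multi-step inertial rule with negative coefficients.

**Lemma 4.** *Under (A2) and (A4), we always have $\lambda\ge\lambda_*:=\min\{\lambda_0,\delta/(8\max\{c_1,c_2\})\}$. The whole run contains at most $\log_2(\lambda_0/\lambda_*)$ halvings.*

**Proof.** By (A2), the test (5) holds whenever $\lambda\le\delta/(4\max\{c_1,c_2\})$. □

**Lemma 5.** *Under (A4), every step satisfies*

$$\frac D2\le\|u-v\|\le4D,\qquad f(v,y)\ge-\frac D\lambda\big(\|y-v\|+4D\big)\quad\text{for all } y\in C. \tag{6}$$

*If (A1) also holds, then $\frac\delta2(w-u)$ is a cut at $u$.*

**Proof.** Put $T=\|u-v\|^2+\|v-w\|^2$. By (5), Lemma 1 and $\|\tilde u-v\|\le\|u-v\|$,

$$\lambda f(v,w)\ge\langle u-v,w-v\rangle-\frac\delta4T=\frac{1+k}4T-\frac{D^2}2 .$$

Lemma 1 also gives $\lambda f(v,y)\ge\lambda f(v,w)+\langle u-w,y-w\rangle$. Hence

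$$\lambda f(v,y)\ge\langle u-w,y-u\rangle+\frac{D^2}2+\frac{1+k}4\|u-v\|^2\quad\text{for all }y\in C. \tag{7}$$

Taking $y=v$ yields $D\|u-v\|\ge D^2/2+\|u-v\|^2/4$, which proves the first part of (6). The second part follows because (7) implies $\lambda f(v,y)\ge-D\|y-u\|$.

Under (A1), take $y=\varphi(v)$ in (7). Since $(1+k)/4\ge k/2$ and $\|\varphi(u)-\varphi(v)\|\le k\|u-v\|$,

$$\langle w-u,\varphi(u)-u\rangle\ge\frac{D^2}2+\frac k2\|u-v\|^2-kD\|u-v\|\ge\frac\delta2D^2 .$$

Multiplying by $\delta/2$ gives (2). □

The next lemma is the main estimate.

**Lemma 6.** *Let $\varphi:\mathbb H\to\mathbb H$ be $k$-Lipschitz, and let $N\ge2$ be any integer. Define $u_n$ by (3) and (4), and suppose that $d_n$ is a cut at $u_n$ for $0\le n<N$. Then $S=\sum_{n<N}d_n$ satisfies*

$$\langle S,\varphi(x)-x\rangle\ge\frac12\sum_{n<N}\|d_n\|^2+\frac{\delta}{24}N^{\alpha-1}\|S\|^2. \tag{8}$$

**Proof.** Set $d_n=0$ for $n<0$ and for $n\ge N$. For all $n\in\mathbb Z$, define

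$$\xi_n=\frac14\sum_{j\le n}h_{n-j}d_j,\qquad \chi_n=\varphi(x+\xi_n)-\varphi(x).$$

Both sequences are absolutely summable, and $\hat\xi=\frac14(1-\varrho z)^{-\alpha}\hat d$.

For $0\le n<N$ we have $x+\xi_n=u_n+d_n/4$. Since $\varphi-I$ is $2$-Lipschitz, (2) gives

$$\langle d_n,\varphi(x+\xi_n)-x-\xi_n\rangle\ge\tfrac12\|d_n\|^2.$$

Summing over $n$, we obtain

$$\langle S,\varphi(x)-x\rangle\ge\frac12\sum_n\|d_n\|^2+\sum_n\langle d_n,\xi_n-\chi_n\rangle. \tag{9}$$

*The nonlinear term.* On the unit circle, let

$$W(z)=|1-\varrho z|^\alpha=(1+\varrho^2)^{\alpha/2}\Big(1-\frac{\varrho}{1+\varrho^2}(z+\bar z)\Big)^{\alpha/2}.$$

All non-constant Taylor coefficients of $(1-t)^{\alpha/2}$ are negative, and $2\varrho<1+\varrho^2$. Expanding therefore gives $W=\omega_0-\sum_{m\ge1}\omega_m(z^m+\bar z^m)$, where the $\omega_m$, $m\ge1$, are non-negative and summable. Equivalently,

$$W=W(1)+\sum_{m\ge1}\omega_m|1-z^m|^2.$$

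For every absolutely summable sequence $y$, Parseval's identity now gives

$$\int W\|\hat y\|^2=W(1)\sum_n\|y_n\|^2+\sum_{m\ge1}\omega_m\sum_n\|y_n-y_{n-m}\|^2 .$$

We have $\|\chi_n\|\le k\|\xi_n\|$ and $\|\chi_n-\chi_{n-m}\|\le k\|\xi_n-\xi_{n-m}\|$. Consequently,

$$\int W\|\hat\chi\|^2\le k^2\int W\|\hat\xi\|^2=\frac{k^2}{16}\int\frac{\|\hat d\|^2}W .$$

By the Cauchy–Schwarz inequality, $\sum_n\langle d_n,\chi_n\rangle\le\frac k4\int\|\hat d\|^2/W$.

Let $\theta=\arg(1-\varrho z)\in(-\pi/2,\pi/2)$. Then $\operatorname{Re}(1-\varrho z)^{-\alpha}=\cos(\alpha\theta)/W$, so

$$\sum_n\langle d_n,\xi_n-\chi_n\rangle\ge\frac14\int\frac{\cos(\alpha\theta)-k}{W}\,\|\hat d\|^2. \tag{10}$$

*The weight in (10).* We have $\cos(\alpha\pi/2)=k$, and the cosine is concave on $[0,\pi/2]$. Thus

$$\cos(\alpha\theta)-k\ge\delta\Big(1-\frac{2|\theta|}\pi\Big)\ge\frac\delta2\cos\theta\ge\frac{\delta}{2N|1-\varrho z|}.$$

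Since $|1-\varrho z|\ge1/N$ and $\alpha\le1$, it follows that

$$\frac{\cos(\alpha\theta)-k}W\ge\frac\delta2\,N^{\alpha-2}\,|1-\varrho z|^{-2}. \tag{11}$$

*Recovering $S$.* Define $y_n=\varrho y_{n-1}+d_n$, with $y_n=0$ for $n<0$. Then $\hat y=\hat d/(1-\varrho z)$ and

$$S=y_{N-1}+\frac1N\sum_{n=0}^{N-2}y_n,\qquad \sum_{n\ge N-1}\|y_n\|^2=\frac{\|y_{N-1}\|^2}{1-\varrho^2}\ge\frac N2\|y_{N-1}\|^2 .$$

The Cauchy–Schwarz inequality gives

$$\|S\|^2\le\Big(\frac2N+\frac{N-1}{N^2}\Big)\sum_n\|y_n\|^2\le\frac3N\int\frac{\|\hat d\|^2}{|1-\varrho z|^2}. \tag{12}$$

Combining (9)–(12) proves (8). □

**Lemma 7.** *Under (A1), (A2) and (A4), a call $\mathrm{Pass}(x,r,i)$ that terminates returns a cut at $x$ of length $r$.*

**Proof.** We use induction on the number of steps in the call, including those of its subcalls. By Lemma 5 and the induction hypothesis, each $d_n$ is a cut at $u_n$. Since $\|d_n\|\ge r_i$, inequality (8) shows that $S\ne0$. By the arithmetic–geometric mean inequality and the choice of $N$,

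$$\langle S,\varphi(x)-x\rangle\ge r_i\Big(\frac{\delta N^\alpha}{12}\Big)^{1/2}\|S\|\ge r\|S\|.$$

This is (2) for $rS/\|S\|$. □

**Theorem 1.** *Assume (A1)–(A4), and let $R\ge\|\varphi(x_0)-x_0\|$. List the triples $(u,v,w)$ of all steps of Algorithm 1 in the order in which they are computed. Then:*

*(i) The three sequences converge strongly to the same point of $EP(f,C)$.*

*(ii) A step with $D<\varepsilon$ occurs within*

$$T_\varepsilon=3\Big(14\,\delta^{-3/2}\max\{1,R/\varepsilon\}\Big)^{\pi/\arccos k}$$

*steps. At that step, $f(v,y)\ge-(\varepsilon/\lambda_*)(\|y-v\|+4\varepsilon)$ for all $y\in C$.*

*(iii) In the same run, as $\eta\downarrow0$, a step with $D<\eta$ occurs within $\eta^{-\gamma-o(1)}$ steps.*

**Proof.** By Lemma 7, an outer call with $2^sr_1>R$ cannot terminate. Let $s_*$ index the first outer call that does not terminate. Then

$$2^{s_*}\le2\max\{1,R/r_1\}\le\frac4\delta\max\{1,R/\varepsilon\}. \tag{13}$$

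(i) Each call has a finite loop, and each step is completed by Lemma 4. A non-terminating call therefore makes exactly one non-terminating call at the next level. We obtain an infinite chain of nested calls. Let $x_i$ be the base of its member at level $i$.

Every call at level $i\ge2$ has target $r_{i-1}=ir_i$, so its loop length satisfies

$$N_i\le2(12i^2/\delta)^{1/\alpha}. \tag{14}$$

Since $\sum_jh_j=N_i^\alpha$, each point $u_n$ of such a call lies within distance

$$\frac14r_{i-1}N_i^\alpha\le\beta_i:=\frac{3\varepsilon i^2}{(i-1)!}$$

of its base. Once the level-$i$ member of the chain has started, all later steps take place inside it or its subcalls. All later points $u$ are thus within $\sum_{l\ge i}\beta_l$ of $x_i$. Since $\sum_l\beta_l<\infty$, the whole sequence of points $u$ is Cauchy. Denote its limit by $p$.

The step that starts the level-$(i+1)$ member of the chain has $u=x_{i+1}$ and $D<\varepsilon/i!$. Along these steps, (6) gives $v\to p$, so $p\in C$. Along the same steps, (6), Lemma 4 and (A3) give

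$$f(p,y)\ge\limsup f(v,y)\ge0\quad\text{for all }y\in C.$$

Hence $p\in EP(f,C)$.

It remains to treat the whole sequences of points $v$ and $w$. We have $\tilde u\to p$. By Lemma 1 and the projection inequality,

$$-\lambda f(\tilde u,v)\ge\langle u-v,\tilde u-v\rangle\ge\|\tilde u-v\|^2.$$

Let $t=\min\{1,1/(2\lambda_0c_2)\}$ and $y=\tilde u+t(v-\tilde u)$. By (A2), convexity and $\lambda\le\lambda_0$,

$$\begin{aligned}0\le f(p,y)&\le f(p,\tilde u)+tf(\tilde u,v)+c_1\|p-\tilde u\|^2+c_2t^2\|\tilde u-v\|^2\\&\le f(p,\tilde u)+c_1\|p-\tilde u\|^2-\frac t{2\lambda_0}\|\tilde u-v\|^2 .\end{aligned}$$

By (A4), $f(p,\tilde u)\to0$, so $v\to p$. Finally, $D\le2\|u-v\|\to0$ gives $w\to p$.

(ii) By (13), the number of level-one steps in the whole run is at most

$$\sum_{s=1}^{s_*}2\Big(\frac{12\cdot4^s}\delta\Big)^{1/\alpha}\le\frac83\Big(\frac{12\cdot4^{s_*}}\delta\Big)^{1/\alpha}\le T_\varepsilon .$$

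The first level-two call is started by a step with $D<\varepsilon$, and all earlier steps have level one. The inequality for $f(v,y)$ follows from (6).

(iii) For $\eta<\varepsilon$, let $i$ be the least integer with $\varepsilon/i!\le\eta$. The step that starts the first level-$(i+1)$ call has $D<\eta$. By (14), the number of steps up to that moment is at most

$$iT_\varepsilon\prod_{l=2}^iN_l\le iT_\varepsilon\big(2(12/\delta)^{1/\alpha}\big)^i(i!)^\gamma .$$

Since $(i-1)!<\varepsilon/\eta$, we have $i=o(\log(1/\eta))$ and $i!<i\varepsilon/\eta$. The claim follows. □

**Corollary 1.** *Under the hypotheses on $f$ and $C$ in Theorem 1 of [4], Algorithm 1 with any $k\in[0,1)$ converges strongly to a solution. Weak upper semicontinuity may be replaced by (A3).*

**Proof.** If $p\in EP(f,C)$, pseudomonotonicity gives $f(x,p)\le0$ for all $x\in C$. So (A1) holds with $\varphi\equiv p$. A finite convex function that is subdifferentiable on $\mathbb H$ is lower semicontinuous and hence continuous [20], which gives (A4). Conditions (A2) and (A3) are immediate. □

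**Corollary 2** (unknown $k$)**.** *Assume (A1)–(A4). In the $s$-th outer call and its subcalls, compute $\delta$, $\alpha$ and the $r_i$ from $k_s=1-1/s$ in place of $k$. Then Theorem 1(i) remains true.*

**Proof.** For large $s$ we have $k_s\ge k$, and the target $2^s\varepsilon/(2s)$ exceeds $R$. By Lemma 7, some outer call does not terminate. Only finitely many values $k_s$ are used, so $\lambda$ stays bounded away from zero. The proof of (i) applies to the first non-terminating call, because it uses (A1) only to show that such a call exists. □

The complexity bound alone needs no recursion.

**Corollary 3.** *Assume (A1), (A2) and (A4). Fix $N\ge2$ and run Steps 1–3 with $x=x_0$, the weights (3), and $d_n=\frac\delta2(w_n-u_n)$. Then*

$$\frac1N\sum_{n<N}\|u_n-w_n\|^2\le\frac{48R^2}{\delta^3N^\alpha}.$$

**Proof.** By Lemmas 5 and 6,

$$\frac12\sum_{n<N}\|d_n\|^2\le R\|S\|-\frac\delta{24}N^{\alpha-1}\|S\|^2\le\frac{6R^2N^{1-\alpha}}\delta.\qquad\square$$

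## 4. Applications

For $F:C\to\mathbb H$, the variational inequality problem is (1) with $f(x,y)=\langle F(x),y-x\rangle$. We assume:

- **(F1)** There is a $k$-Lipschitz map $\varphi:C\to C$, with $k<1$, such that $\langle F(x),x-\varphi(x)\rangle\ge0$ for all $x\in C$.
- **(F2)** $F$ is $L$-Lipschitz on $C$.

Then (A1)–(A4) hold with $c_1=c_2=L/2$, and Step 2 becomes

$$v_n=P_C(u_n-\lambda F(\tilde u_n)),\qquad w_n=P_C(u_n-\lambda F(v_n)).$$

We write $N_C$ for the normal cone of $C$.

**Corollary 4.** *Under (F1) and (F2), Algorithm 1 converges strongly to a solution of the variational inequality. If $\lambda_0=\delta/(2L)$ and $\varepsilon=\delta\tau/(12L)$, it finds $v\in C$ with $\operatorname{dist}(0,F(v)+N_C(v))\le\tau$ after at most*

$$6\Big(168\,\delta^{-5/2}\max\{1,LR/\tau\}\Big)^{\pi/\arccos k}$$

*evaluations of $F$.*

**Proof.** Convergence is Theorem 1(i). For the stated $\lambda_0$ no halving occurs, so each step costs two evaluations. The vector $(u-v)/\lambda-F(\tilde u)+F(v)$ belongs to $F(v)+N_C(v)$. By (6), its norm is at most $4(1/\lambda+L)D\le12LD/\delta$. Now apply Theorem 1(ii). □

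This bound has the optimal order, even when $\varphi$ is affine and there are no constraints.

**Theorem 2.** *For each $k\in[0,1)$ there is $\kappa>0$ with the following property. Let $L,R,\tau>0$ satisfy*

$$N:=\big\lfloor(\kappa LR/\tau)^{\pi/\arccos k}\big\rfloor\ge1,$$

*and let $M$ be sufficiently large in terms of $k$ and $N$. Consider any randomized algorithm that evaluates an operator on $\mathbb R^M$ at most $N-1$ times and then outputs a point $x$. There is an operator $F$ satisfying (F1) and (F2) on $C=\mathbb R^M$, with $\varphi$ affine and $\|\varphi(0)\|\le R$, for which $\|F(x)\|>\tau$ with probability at least $3/4$.*

**Proof.** The positive constants $B_0,B_1,B_2$ below depend only on $k$. Put $m=\gamma-1\ge1$ and $\gamma'=\gamma/m=2/(2-\alpha)$.

*Correlated directions.* Let $V$ be the real span of the functions $e_j=z^j$, $1\le j\le N$, with inner product

$$\langle P,Q\rangle=\frac1Z\int P\,\overline Q\,|1-z|^{\alpha-1},\qquad Z=\int|1-z|^{\alpha-1}.$$

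The $e_j$ are unit vectors. If $\alpha=1$, they are orthonormal. If $\alpha<1$, Lemma 2 with $\nu=(1-\alpha)/2$ shows that $\langle e_i,e_j\rangle$ is comparable to $(1+|i-j|)^{-\alpha}$. Using Lemma 3 in the latter case, we have in both cases

$$\langle e_i,e_j\rangle\ge0,\qquad\Big\|\sum_ja_je_j\Big\|\le B_0\|a\|_{\gamma'},\qquad\big\|(\langle e_j,y\rangle)_j\big\|_\gamma\le B_0\|y\|. \tag{15}$$

The third inequality is the dual of the second.

Each $\langle e_j,\sum_ie_i\rangle$ is at least a constant multiple of $N^{1-\alpha}$, while $\|\sum_ie_i\|\le B_0N^{1-\alpha/2}$. A suitable multiple $q$ of $\sum_ie_i$ therefore satisfies

$$\langle e_j,q\rangle\ge1\quad(1\le j\le N),\qquad 1\le\|q\|\le B_1N^{1/\gamma}. \tag{16}$$

*The contraction.* Let $\vartheta=(1-\alpha)\pi/2$, so that $\sin\vartheta=k$. Define $A:V\to V$ by

$$\langle AP,Q\rangle=\frac{\cos\vartheta}Z\int P\,\overline Q\,(1-\bar z)^{\alpha-1}.$$

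The integral is real by the symmetry $z\mapsto\bar z$. We have $(1-\bar z)^{\alpha-1}=e^{\mathrm i\theta}|1-z|^{\alpha-1}$ with $|\theta|\le\vartheta$, and

$$|1-e^{\mathrm i\theta}\cos\vartheta|^2=1-2\cos\theta\cos\vartheta+\cos^2\vartheta\le k^2.$$

Hence $\|I-A\|\le k$. The Fourier series of $(1-\bar z)^{\alpha-1}$ contains only non-positive powers of $z$. Thus the vectors $b_j=A^*e_j\in V$ satisfy

$$\|b_j\|\le2,\qquad\langle b_j,e_i\rangle=0\quad\text{for }i<j. \tag{17}$$

Identify $V$ isometrically with a subspace of $\mathbb R^M$, and put

$$\varphi(x)=(I-A)P_Vx+q,\qquad t_0\equiv1,\qquad t_j(x)=\langle b_j,x\rangle\quad(1\le j\le N).$$

Then $\varphi$ is $k$-Lipschitz, and (16) gives

$$\langle e_j,x-\varphi(x)\rangle\le t_j(x)-1. \tag{18}$$

*The chain.* With $[t]_+=\max\{t,0\}$, define

$$\psi_j=\big[\min\{t_{j-1}-\tfrac14,\,1-t_j\}\big]_+,\qquad Y=\sum_{j=1}^N\psi_j^m\,e_j,\qquad G=-\frac{Y}{\max\{1,\|Y\|\}}.$$

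If $\psi_j(x)>0$, then $t_j(x)<1$. So (18) yields $\langle G(x),x-\varphi(x)\rangle\ge0$.

We claim that $G$ has a Lipschitz constant depending only on $k$. Restrict these locally Lipschitz functions to a line with unit direction $y$. Put $b_0=0$ and $a_j=|\langle b_{j-1},y\rangle|+|\langle b_j,y\rangle|$. By (15), $\|a\|_\gamma\le4B_0$. Almost everywhere on the line,

$$|(\psi_j^m)'|\le m\psi_j^{m-1}a_j\le m(\psi_j^m+a_j^m).$$

Since all $\langle e_i,e_j\rangle$ are non-negative, replacing the coefficients of a combination of the $e_j$ by upper bounds for their absolute values cannot decrease its norm. Using (15) and $m\gamma'=\gamma$, we obtain

$$\|Y'\|\le m\|Y\|+mB_0(4B_0)^m .$$

As $\|G'\|\le2\|Y'\|/\max\{1,\|Y\|\}$, the claim follows.

If $t_N(x)\le1/4$, the least $j$ with $t_j(x)<1/2$ has $\psi_j(x)\ge1/4$. Therefore

$$t_N(x)\le\tfrac14\quad\Longrightarrow\quad\|G(x)\|\ge\sigma:=4^{-m}. \tag{19}$$

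*Distant points.* Let $\Lambda=2\|q\|/\delta$ and $\zeta(x)=\min\{1,[\|x\|/\Lambda-1]_+\}$. Define

$$E(x)=(1-\zeta(x))\,G(x)+\zeta(x)\frac{x}{\|x\|},$$

where the last term is zero for $\|x\|\le\Lambda$. Since $\Lambda\ge2$ and $\|G\|\le1$, the operator $E$ is $B_2$-Lipschitz.

For $\|x\|\ge\Lambda$ we have $\langle x,x-\varphi(x)\rangle\ge\delta\|x\|^2/2$ and $\|x-\varphi(x)\|\le2\|x\|$. So $E$ satisfies (F1), and $\|E(x)\|\ge\delta\zeta(x)/4$ everywhere. If $t_N(x)\le1/4$, then (19) also gives $\|E(x)\|\ge\sigma-2\zeta(x)$. Comparing $\zeta(x)$ with $\sigma/4$, we find

$$\|E(x)\|\ge\sigma_0:=\frac{\sigma\delta}{16}\quad\text{whenever } t_N(x)\le\tfrac14\ \text{ or }\ \|x\|\ge2\Lambda. \tag{20}$$

*Random rotation.* Let $O$ be a Haar-distributed orthogonal matrix, and give the algorithm the operator $x\mapsto OE(O^\top x)$. It satisfies (F1) with the map $x\mapsto O\varphi(O^\top x)$. Fix the random seed of the algorithm. We may assume that it makes exactly $N-1$ queries, and we treat its output as an $N$-th query.

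Let $E_i$ be defined like $E$, with the sum in $Y$ restricted to $j\le i$. Consider an auxiliary run in which the $i$-th query $x_i$ is answered by $OE_i(O^\top x_i)$. This answer is determined by $x_i$, $O^\top x_i$ and $Oe_1,\dots,Oe_i$. Reveal these vectors after round $i$, and set

$$X_i=\operatorname{span}\{O^\top x_l,\ e_l: l\le i\},\qquad X_0=\{0\}.$$

The data revealed before round $i$ determine $x_i$, and they specify exactly the restriction of $O$ to $X_{i-1}$. By invariance of Haar measure, $O$ is conditionally uniform among the orthogonal maps with this restriction. The component of $O^\top x_i$ orthogonal to $X_{i-1}$ is therefore either zero, or has a direction $g_i$ that is uniform on the unit sphere of $X_{i-1}^\perp$. In the first case put $g_i=0$.

The non-zero $g_i$ are orthonormal, and $\mathbb E\|P_Vg_i\|^2\le N/(M-2N)$. By Markov's inequality, with probability at least $3/4$,

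$$\sum_{i=1}^N\|P_Vg_i\|^2\le\eta^2:=\frac{4N^2}{M-2N}.$$

Assume this event, and let $M$ be so large that $\eta\le1/(32\Lambda)$. Write $O^\top x_i=y+g$, where $y\in\operatorname{span}\{e_l:l<i\}$ and $g\in\operatorname{span}\{g_l:l\le i\}$. Then

$$\|P_Vg\|\le\eta\|g\|,\qquad \|x_i\|\ge\|g-P_Vg\|\ge\tfrac12\|g\|.$$

If $\|x_i\|\le2\Lambda$, then (17) gives

$$|t_j(O^\top x_i)|=|\langle b_j,P_Vg\rangle|\le8\eta\Lambda\le\tfrac14\quad\text{for all }j\ge i.$$

In this case $\psi_j(O^\top x_i)=0$ for $j>i$, so $E_i$ and $E$ agree at $O^\top x_i$. They also agree there if $\|x_i\|\ge2\Lambda$. Hence the auxiliary run coincides with the true run, and (20) gives $\|E(O^\top x_N)\|\ge\sigma_0$. By Fubini's theorem, there is a fixed $O$ for which this holds with probability at least $3/4$ over the seed.

*Scaling.* Put $\ell=2B_2\tau/(\sigma_0L)$, and apply the preceding argument to

$$F(x)=\frac{L\ell}{B_2}\,OE(O^\top x/\ell).$$

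This operator is $L$-Lipschitz, and its norm at the output is at least $2\tau$ with probability at least $3/4$. It satisfies (F1) with the affine map $x\mapsto\ell\,O\varphi(O^\top x/\ell)$, whose value at $0$ has norm at most $\ell B_1N^{1/\gamma}$. This is at most $R$ for $\kappa=\sigma_0/(2B_1B_2)$. □

## 5. Illustrative Examples

The examples below are verified by hand; no numerical experiments are reported.

**Example 1** (the step rule of [4])**.** Let $C=[0,\infty)$ and $f(x,y)=y-x$. The hypotheses of [4] hold with $c_1=c_2=1/4$, and the only solution is $0$. In Algorithm 1 of [4], and in its notation, take zero inertia and

$$\sigma=\lambda_0=\tfrac12,\qquad\mu=\tfrac14,\qquad u_{-1}=u_0=10,\qquad v_{-1}=v_0=9.5.$$

As long as the iterates lie in $[9,10]$, we have $v_n=u_n-\lambda_n$ and $u_{n+1}=u_n-\lambda_n/4$. The quotient defining $\lambda_{n+1}$ then has numerator $3\lambda_n/16$ and denominator at least $1/2$, so $0<\lambda_{n+1}\le3\lambda_n/8$. By induction, $u_n\ge9.8$ and $v_n\ge9.3$ for all $n$. These iterates do not converge to the solution, whereas Corollary 1 applies to this problem.

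**Example 2** (Nash games)**.** Let $C=\prod_iC_i$ be a finite product, and let player $i$ minimize $J_i$. Put

$$f(x,y)=\sum_if_i(x,y_i),\qquad f_i(x,y_i)=J_i(y_i,x_{-i})-J_i(x).$$

If the best-reply map is a contraction, it satisfies (A1).

Alternatively, suppose that each $J_i$ is convex in its own variable, and that $\sum_ia_if_i(x,p_i)\le0$ on $C$ for some $p\in C$ and weights $a_i\in(0,1]$. This is a weighted condition in the spirit of Rosen [23]. By convexity, the map with components $\varphi_i(x)=(1-a_i)x_i+a_ip_i$ satisfies (A1) with $k=1-\min_ia_i$.

**Example 3** (an unknown strongly monotone field)**.** Let $C=\mathbb H$. Suppose that $\langle F(x),\Psi(x)\rangle\ge0$ for all $x$, where $\Psi$ is $a$-strongly monotone and $b$-Lipschitz. Then $\varphi=I-(a/b^2)\Psi$ satisfies (F1) with $k=\sqrt{1-a^2/b^2}$. The method never evaluates $\Psi$.

**Example 4** (no weak Minty solution)**.** Identify $C=\mathbb R^2$ with $\mathbb C$. For $0<\vartheta<\pi/2$, let

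$$F(x)=\min\{1,|x|\}\,e^{\mathrm i(\pi/2+\vartheta)}x.$$

This operator is $2$-Lipschitz, and its only zero is $0$. For $0<|x|\le1$,

$$\frac{\langle F(x),x\rangle}{\|F(x)\|^2}=-\frac{\sin\vartheta}{|x|},$$

which is unbounded below. So $F$ is not pseudomonotone, and its solution violates the weak Minty condition for every $\rho$.

However, $\varphi(x)=(1-e^{\mathrm i\vartheta}\cos\vartheta)x$ has Lipschitz constant $k=\sin\vartheta$, and $\langle F(x),x-\varphi(x)\rangle=0$. Corollary 4 therefore applies. For $\vartheta=\pi/6$, $\pi/4$ and $\pi/3$, its exponent is $3$, $4$ and $6$, respectively.

## 6. Conclusions

Under (A2)–(A4), the existence of one contractive better reply is enough to compute a solution of an equilibrium problem as a strong limit, although the reply is never observed. For Lipschitz variational inequalities, the contraction constant $k$ determines the dimension-free oracle complexity, which is of order $(LR/\tau)^{\pi/\arccos k}$ as $LR/\tau\to\infty$. The constants in our upper and lower bounds depend on $k$ and are not matched. We leave open whether the optimal order can be attained while storing only a bounded number of vectors.
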